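# Nonstationary Linear MDPs with a Variation Budget on the Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in linear Markov decision processes (MDPs) that change between episodes, and ask whether the variation budget can be placed on the optimal action-value function $Q^*$ alone. We show that it cannot. There are sequences of $d$-dimensional linear MDPs with horizon $H$, with the same known reward and the same $Q^*$, on which every algorithm has linear regret for $2^{\min\{d,H\}^{\Omega(1)}}$ episodes. We then show that transition drift nevertheless costs only an additive term. If $Q^*$ has variation $B_Q$ and the transitions have variation $B_P$ over $K$ episodes, our algorithm has dynamic regret $\mathrm{poly}(d,H,\log K)\,(\sqrt K+B_Q^{1/3}K^{2/3}+K^{\epsilon}B_P)$ for any fixed $\epsilon>0$. Earlier bounds pay $B_P^{1/3}K^{2/3}$. Unless $B_P$ is exponentially large, our upper and lower bounds match up to the polynomial factor and $K^\epsilon$.

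## 1 Introduction

A reinforcement learning (RL) agent in a changing environment has to decide how long its data remain useful. Zhou et al. (2022) studied this problem for linear MDPs, in which rewards and transitions are linear in known features. They placed a budget $B$ on the total variation of the model and restarted a value iteration algorithm periodically. Up to factors in $d$ and $H$, their dynamic regret is $B^{1/3}K^{2/3}$ when the variation inside each epoch is known, and $B^{1/4}K^{3/4}$ otherwise.

That algorithm estimates only $Q^*$, yet its restarts and its regret are governed by the variation of the model. The two can be very different. For example, a system may keep rerouting the agent among equally valuable states. The transition kernel then moves in every episode, while the optimal policy and all optimal values stay fixed. Does a learner have to pay for such drift? If so, how much?

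Let $B_Q$ and $B_P$ be the total variations of $Q^*$ and of the transition kernel. Our contributions are the following.

- We prove a lower bound of $\min\{K,B_P,2^{\min\{d,H\}^{\Omega(1)}}\}$ on the dynamic regret when $B_Q=0$ (Theorem 1). The features, the reward and the initial state are fixed and known. Hence no bound of the form $\mathrm{poly}(d,H)\,K^{1-c}$ follows from a budget on $Q^*$ alone.
- We give an algorithm, `Pairwise-Elim-Restart`, with dynamic regret $\mathrm{poly}(d,H,\log K)\,(\sqrt K+B_Q^{1/3}K^{2/3}+K^\epsilon B_P)$ (Theorem 2 and Corollary 1). It needs to know only $B_Q$, and the initial states may be adversarial. For $B_Q=0$ and $B_P=\sqrt K$, the bound is $K^{1/2+\epsilon}$, whereas $B_P^{1/3}K^{2/3}=K^{5/6}$.

These results are statistical. The algorithm takes exponential time, and we have not optimized the exponents of $d$ and $H$.

### 1.1 Related Works

**Nonstationary RL.** Variation budgets for bandits go back to Besbes et al. (2014). For linear MDPs, Touati and Vincent (2020) also obtain $B^{1/4}K^{3/4}$. The best general bound we know is $\min\{\sqrt{LK},\sqrt K+B^{1/3}K^{2/3}\}$, where $L$ is the number of stationary pieces (Wei and Luo, 2021). It requires no knowledge of $B$ or $L$, but it counts changes of the initial state as drift. Gerogiannis et al. (2026) question one step of that analysis. They also prove a $\sqrt{LK}$ lower bound and match it under reachability and separation conditions. Hu et al. (2026) obtain $B^{1/3}K^{2/3}$ for linear bandits with changing action sets by treating drift as misspecification. The MDP bounds above charge the same rate for all model changes, whether or not $Q^*$ moves.

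**Learning from $Q^*$ alone.** With finitely many aggregated states, optimistic Q-learning only needs $Q^*$ to be nearly a function of the aggregated state, even if the dynamics depend on hidden variables (Dong et al., 2019, 2022). This suggests that drift preserving $Q^*$ is free. Theorem 1 shows that this is false for linear MDPs.

Exponential lower bounds for a stationary MDP with linear $Q^*$ are due to Weisz et al. (2021, 2022) and Wang et al. (2021). We borrow their idea of nearly orthogonal actions and values that shrink unless the learner guesses a secret. Their instances are far from linear MDPs. In ours, every episode is an exact linear MDP, which would be learnable with polynomially many samples if it persisted (Jin et al., 2020). Lower bounds for adversarial and latent transitions (Tian et al., 2021; Kwon et al., 2021) do not keep $Q^*$ fixed. We take the random renaming of states from that line of work.

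**Techniques.** Our algorithm compares value functions in pairs, as do Xie and Jiang (2021). It uses nested accuracy levels as in SupLinUCB and its misspecified variants (Chu et al., 2011; Takemura et al., 2021; Vial et al., 2022), and an $L_1$ form of the decoupling argument of Dann et al. (2021). One gadget in the lower bound is a small-memory relative of the Bernoulli factories of Nacu and Peres (2005), implemented with a standard equality fingerprint.

Section 2 defines the problem. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 some open questions. Complete proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\operatorname{osc}g=\max g-\min g$. The clipping of $y$ to $[-c,c]$ is $[y]_c$. Symbols introduced in Appendix A are local to it.

## 2 Preliminaries

The state space $\mathcal S$ is countable and the action set $\mathcal A$ is finite. There are $K$ episodes of $H$ steps. In episode $k$, action $a$ in state $s$ at step $h$ gives a reward in $[0,1]$ with conditional mean $r_h^k(s,a)$, and the next state is drawn from $\mathbb P_h^k(\cdot|s,a)$. The sequence of models is fixed in advance. An adversary chooses the initial state $s_1^k$ and may use the earlier episodes to do so.

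Let $Q^*_{h,k}$ and $V^*_{h,k}$ be the optimal value functions of episode $k$. The learner may be randomized and history dependent. Its dynamic regret is

$$\text{Dyn-Reg}(K)=\mathbb E\sum_{k}\Big[V^*_{1,k}(s_1^k)-\sum_h r_h^k(s_h^k,a_h^k)\Big]=\mathbb E\sum_{k,h}\big[V^*_{h,k}(s_h^k)-Q^*_{h,k}(s_h^k,a_h^k)\big].\tag{1}$$

The second equality follows from the Bellman equation. We call the summands on the right *gaps*.

### 2.1 Linear Markov Decision Process

**Definition 1** (Jin et al., 2020). The models are *linear* for a known bounded map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $\mathbb P_h^k(s'|s,a)=\langle\phi(s,a),\mu_{h,k}(s')\rangle$ and $r_h^k(s,a)=\langle\phi(s,a),\theta_{h,k}\rangle$ for some $\mu_{h,k}$ and $\theta_{h,k}$.

In this case $Q^*_{h,k}$ is linear in $\phi$, and so is $\mathbb P_h^kV$ for every bounded $V$. By John's theorem, a change of coordinates depending only on $\phi$ ensures that $\|\phi\|_2\le1$ and that each linear function $f$ has a coefficient vector of norm at most $\sqrt d\|f\|_\infty$. We assume this throughout. It implies the usual normalization of linear MDPs.

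The variation budgets are

$$B_Q=\sum_{k=2}^K\sup_{h,s,a}|Q^*_{h,k}-Q^*_{h,k-1}|(s,a),\qquad B_P=\sum_{k=2}^K\sup_{h,s,a}\|\mathbb P^k_h(\cdot|s,a)-\mathbb P_h^{k-1}(\cdot|s,a)\|_1.$$

The reward variation $B_r$ is defined like $B_Q$. Backward induction gives $B_Q\le H^2(B_r+B_P)$.

## 3 Minimax Regret Lower Bound

**Theorem 1.** There is an absolute constant $n_0$ with the following property. For integers $n\ge n_0$, $d\ge n^{16}$ and $H\ge n^{20}$, there are finite state and action spaces, a feature map, an initial state and a deterministic reward function, all known to the learner, such that for every algorithm, $K\ge1$ and $B\ge0$, some sequence of linear MDPs has

$$B_Q=B_r=0,\qquad B_P\le B,\qquad \text{Dyn-Reg}(K)\ge\min\{K,B,2^n\}.$$

*Proof sketch.* The actions are low-degree polynomials over a finite field, and one secret polynomial $v$ is always optimal. Each state displays a function whose value at $v$ determines the optimal value of that state.

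In each episode, the states are produced by a freshly drawn branching program of polynomial width. The small width makes the episode a linear MDP. The program is stopped at a random step, and a final coin pays out the Bellman residual at $v$. This forces the displayed values to be exactly optimal, whichever program was drawn.

Only the final coin depends on $v$. It reveals almost nothing if, for almost all $v$, the residual has mean nearly zero given what the learner has seen. We therefore need displayed functions that shrink to zero while remaining unbiased. A small-memory sketch reduces their range by a factor of about $1-1/n$, and it is biased only when the learner has matched $v$ at $n$ random points. A second gadget displays the learner's guesses without storing them, at the cost of noise that averages out. The full proof is in Appendix A. ∎

**Remark 1.** When $B\ge2K$ and $K\le2^n$, the hard models are drawn independently from one distribution determined by $v$. The lower bound does not rely on an adaptive adversary.

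## 4 `Pairwise-Elim-Restart` Algorithm

### 4.1 Algorithm Description

The algorithm takes an epoch length of $W\ge4$ episodes and an integer $m\ge1$. It discards all data at the end of each epoch.

Two observations drive the design. First, the temporal-difference error of $Q^*$ has conditional mean zero under every model with that $Q^*$. Evidence against a wrong candidate can therefore accumulate across model changes. Second, to decide *how* to test two candidates, we only need the difference of their errors. This difference contains no reward noise and is small when the candidates are close, so it can be learned from short blocks of data.

**Candidates.** We include the step $h$ in the state and divide all rewards by $2H$. Let $\mathcal L$ be the space of functions of $x=(s,a)$ that are linear in $\phi$ at each step and zero at terminal states. Its dimension is at most $\bar d=dH$. For $f\in\mathcal L$, let $V_f(s)=\max_af(s,a)$, and fix a greedy policy $\pi_f$.

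Let $\mathcal F$ and $\mathcal U$ be $(1/W)$-nets, in the sup norm, inside the balls of $\mathcal L$ of radius $1/2$ and $2$. Each has at most $(5W)^{\bar d}$ elements. For a pair $i=(f,g)\in\mathcal F^2$, let $\pi_i(s)$ be $\pi_f(s)$ if $V_f(s)\ge V_g(s)$, and $\pi_g(s)$ otherwise. Then

$$|V_f-V_g|(s)\le|f-g|(s,\pi_i(s)).\tag{2}$$

**Parameters.** Set

$$\iota=10\bar d\ln(5WH),\quad\beta=4\sqrt{2WH\iota},\quad\kappa=500\bar dH\iota,\quad\rho=\kappa^{-2},\quad\Lambda=W^{2^{-m}}.$$

The set $\mathcal T$ of *levels* consists of the powers of two in $(W^{-1/2},1]$. Level $t$ has a cap $c_t=\sqrt{\Lambda t}\ge t$ and a block length $M_t=\lceil c_t\iota/(\rho^2t)\rceil$.

**Confidence sets.** Let $\mathcal C_t$ contain the members of $\mathcal F$ that no level $t'\ge t$ has rejected. These sets are nested and change only between episodes. Pairs in $\mathcal C_t^2$ are *live* at level $t$. Define the width

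$$\omega_t(s)=\max_{f,g,f'\in\mathcal C_t}|f-g|(s,\pi_{f'}(s)),$$

with $\omega_t=0$ if $\mathcal C_t$ is empty. Let $\ell(s)$ be the largest $t\in\mathcal T$ with $\omega_t(s)>t/2$, or $0$ if there is none. The sets are nested and all widths are at most $1$, so

$$\omega_t(s)\le\max\{t,\ell(s)\}\quad\text{for all }t\in\mathcal T.\tag{3}$$

The algorithm acts in *runs*, which are stretches of consecutive steps within an episode.

> **Algorithm 1: action selection at state $s$.**
> 1. If a level-$t$ run is open, close it when $s$ is terminal or when $\ell(s)>c_t$. The latter case is an *overflow*. In all other cases, *interrupt* and close it with probability $1/H$. Stop if $s$ is terminal.
> 2. If a run is still open, play $\pi_i(s)$, where $i$ is the pair drawn for that run.
> 3. Otherwise, if $\ell(s)=t>0$, open a level-$t$ run. Play an action attaining $\omega_t(s)$, and draw the pair of the run from $p_t$ conditioned on $\mathcal C_t^2$.
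> 4. Otherwise play $\pi_f(s)$, for any $f$ in the smallest nonempty set among $\mathcal F$ and the $\mathcal C_t$.

Each level $t$ uses only its own runs, which it groups into consecutive *blocks* of $M_t$ runs. Let $x_j$ be the first state-action pair of its $j$-th run. For each step $(x,r,s')$ of a run and each live pair $i=(f,g)$, put

$$e_f=f(x)-r-V_f(s'),\qquad z_i=(f-g)(x)-[V_f(s')-V_g(s')]_{c_t}.$$

The level maintains three objects.

- **Test weights.** Each live pair has a weight $b_i(x)=\sum_{u\in\mathcal U}q_i(u)\operatorname{sgn}u(x)\in[-1,1]$. Here $q_i(u)\propto\exp\big(\frac{\rho}{2c_t}\sum \operatorname{sgn}(u(x))\,z_i\big)$, and the sum is over the earlier steps of the current block.
- **Exploration distribution.** Run $j$ gives a live pair the score $G_j(i)=|f-g|(x_j)-\kappa\sum b_i(x)z_i$, summed over the steps of the run. Other pairs score $0$. We set $p_t(i)\propto\exp\big(\frac{\rho}{6\kappa Hc_tM_t}\sum_jG_j(i)\big)$ on $\mathcal F^2$, summed over the runs of completed blocks. This favors pairs whose disagreement has not yet produced evidence.
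- **Rejections.** After each episode, the level rejects $f$ if some live pair $i$ containing $f$ has $|\sum b_i(x)e_f|>\beta+\rho tN$. The sum is over all steps of the level's runs so far, and $N$ is the number of those runs.

### 4.2 Regret Analysis

Fix an epoch $\mathcal E$, with local variations $B_{P,\mathcal E}$ and $B_{Q,\mathcal E}$. We write $R$ for any quantity of the form $\kappa^C(\sqrt W+\Lambda B_{P,\mathcal E})$, where the absolute constant $C$ may change from line to line.

The *mass* of the $j$-th run of level $t$ is

$$\psi_j=\sum_s\min\{c_t,\max\{t,\ell(s)\}\},$$

summed over the states where the run acts and the state where it is closed. Let $o_j=\ell(s)$ if the run overflows at $s$, and $o_j=0$ otherwise. Let $N_t$ be the number of level-$t$ runs in the epoch, and put $\Psi_t=\sum_j\psi_j$ and $\Upsilon_t=\sum_jo_j$.

The next two lemmas hold on an event $E$ of probability at least $1-1/W$. The first says that live pairs nearly agree at the points where runs were opened.

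**Lemma 1.** Under $E$, if $(f,g)$ is live at level $t$ in some episode, then the level-$t$ runs of the earlier episodes satisfy

$$\sum_j|f-g|(x_j)\le\Gamma_t:=\frac{12\bar d}{\kappa}\Psi_t+2\kappa\Upsilon_t+R.$$

Transition drift enters the analysis only in this lemma, with a coefficient proportional to $c_tM_t$. The choice of $c_t$ makes this coefficient of order $\Lambda$ at every level. The price is the overflow term, which is charged to higher levels. That recursion ends after $m$ steps.

**Lemma 2.** Under $E$, $\sum_t\Psi_t\le(14\iota\kappa)^mR$.

Neither lemma requires a good candidate to survive. This is why the algorithm does not need to know the local variation of $Q^*$.

**Theorem 2.** There is an absolute constant $C$ such that, for all $4\le W\le K$ and $m\ge1$, `Pairwise-Elim-Restart` satisfies

$$\text{Dyn-Reg}(K)\le(2dH\ln W)^{Cm}\Big(\frac K{\sqrt W}+WB_Q+W^{2^{-m}}B_P\Big).$$

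The proofs are in Appendix B. Tuning $W$ gives the minimax rate.

**Corollary 1.** Fix $\epsilon>0$ and let $K\ge4$. Given a budget $B_Q\le K$, and no knowledge of $B_P$, one can achieve

$$\text{Dyn-Reg}(K)\le\mathrm{poly}(d,H,\ln K)\big(\sqrt K+B_Q^{1/3}K^{2/3}+K^\epsilon B_P\big),$$

where the degree of the polynomial depends only on $\epsilon$. Conversely, let $d,H,n$ be as in Theorem 1 and let $B_P\le\min\{K,2^n\}$. Then every algorithm has worst-case regret $\Omega(\sqrt K+B_Q^{1/3}K^{2/3}+B_P)$ under these budgets.

*Proof.* For the upper bound, take $2^{-m}\le\epsilon$ and $W=\min\{K,4\lceil(K/B_Q)^{2/3}\rceil\}$, with $W=K$ if $B_Q=0$. For the lower bound, Theorem 1 gives the last term. Two-armed Bernoulli bandits are linear MDPs with $B_P=0$. They give the first term, and concatenating independent instances as in Besbes et al. (2014) gives the second. ∎

**Remark 2.** Suppose only $B=B_r+B_P$ is known. Since $B_Q\le H^2B$, Theorem 2 with $m=1$ gives $\mathrm{poly}(d,H,\ln K)(\sqrt K+B^{1/3}K^{2/3})$. This covers adversarial initial states and unknown local variations, the setting in which Zhou et al. (2022) obtain $B^{1/4}K^{3/4}$.

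## 5 Conclusion and Future Work

In a nonstationary linear MDP, drift that moves $Q^*$ costs the familiar cube-root rate. Drift that preserves $Q^*$ costs an additive term that is nearly linear in the transition variation, and this term cannot be removed.

Several questions remain. Our lower bound uses exponentially many actions, and we do not know whether this is necessary. We also do not know whether the factor $K^\epsilon$ is necessary, whether the same rate is possible without knowing $B_Q$, or whether it can be attained in polynomial time.

## A Proofs in Section 3

Throughout, $n$ is sufficiently large. Let $q$ be a power of two with $16n^2\le q<32n^2$, and put $\gamma=n/q\le1/(16n)$. The action set $\mathcal A$ consists of the $q^n$ polynomials of degree less than $n$ over $\mathbb F_q$.

For $y,b\in\mathbb F_q$, define $\chi_{y,b}(v)=\mathbb 1\{v(y)=b\}$ for $v\in\mathcal A$. Let $\mathcal V$ be the real span of these $q^2$ functions. It contains the constants and the agreement functions $\mathsf k_a=q^{-1}\sum_y\chi_{y,a(y)}$. Note that $\mathsf k_a(a)=1$, and $\mathsf k_a(v)\le\gamma$ for $v\ne a$.

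### A.1 From Programs to Linear MDPs

A *label* is a triple $\sigma=(x,g,\alpha)$ with $x\in\mathcal V$, $g:\mathcal A\to\mathbb R$ and $\alpha\ge0$, such that

$$\operatorname{osc}g\le(1-\gamma)\alpha,\qquad\|x\|_\infty+\|g\|_\infty+\alpha\le n^8.\tag{4}$$

Define

$$V_v(\sigma)=x(v)+g(v),\qquad Q_v(\sigma,a)=x(v)+\alpha\mathsf k_a(v)+g(a)-\alpha.$$

Both are bounded by $n^8$ in absolute value. By (4), $\max_aQ_v(\sigma,a)=Q_v(\sigma,v)=V_v(\sigma)$. The map $v\mapsto Q_v(\sigma,a)$ lies in $\mathcal V$, although $g$ need not.

A *program* of length $L$ and width $w$ has a random seed $\xi$ with finitely many values. For each seed it specifies:

- $L+1$ layers of $w$ labeled nodes;
- for each $h\in[L]$, a point $y_h\in\mathbb F_q$;
- a successor rule, which maps a node of layer $h$ and the value $a_h(y_h)$ to a node of layer $h+1$.

The start node is fixed and has label $(0,0,1)$. All labels in the last layer are $(0,0,0)$.

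A *player* sees the labels $\sigma_h=(x_h,g_h,\alpha_h)$ along its path and chooses the actions $a_h$ using private coins. Let $\mathcal G_h$ be generated by the coins and $\sigma_1,\dots,\sigma_h$. The *residual* at step $h$ is

$$\delta_h(v)=x_h(v)+\alpha_h\mathsf k_{a_h}(v)-V_v(\sigma_{h+1}).$$

**Lemma 3.** There is a program with $L\le16n^{11}$ and $w=O(n^{11})$ such that, for every player and every $h\in[L]$,

$$\frac1{|\mathcal A|}\sum_v\mathbb E\big|\mathbb E[\delta_h(v)\mid\mathcal G_h]\big|\le4^{-n}.$$

We first deduce the theorem from this lemma.

*Proof of Theorem 1.* Name the nodes of each layer by $\mathbb Z_w$. In every layer after the first, shift the names by an independent uniform element of $\mathbb Z_w$, and include the shifts in $\xi$. Given the original seed and the past, each new name is uniform. Seeing the names therefore only gives a player more private coins.

**The models.** The states are two absorbing states $\oplus,\ominus$ and all pairs $(z,\sigma)$, where $z\in\mathbb Z_w$ and $\sigma$ is a label used by some seed. The initial state is the start node with its label. The reward is $1$ in $\oplus$ at steps $h>L$, and $0$ otherwise. Let $\varepsilon=n^{-8}/4$.

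For a seed $\xi$ and a secret $v$, define the model $\mathsf M_{\xi,v}$ as follows. At step $h\le L$, put $N=L-h+1$. Given a state $(z,\sigma)$ and an action $a$, let $z'$ be the successor of $z$ and $\sigma'$ its label. Set

$$p=\tfrac12+\varepsilon\big(Q_v(\sigma,a)-V_v(\sigma')\big)\in[0,1].$$

The next state is $(z',\sigma')$, $\oplus$ or $\ominus$, with probabilities $1-1/N$, $p/N$ and $(1-p)/N$. At steps $h>L$, every state $(z,\sigma)$ leads to $\ominus$.

**Linearity.** The feature vector of $((z,\sigma),a)$ has two parts. The first is a vector of $q^2$ coefficients that represents $v\mapsto Q_v(\sigma,a)$ in terms of the $\chi_{y,b}$. The second consists of the indicators $\mathbb 1\{z=z_0,\,a(y)=b\}$ for all $z_0,y,b$. Two more coordinates indicate $\oplus$ and $\ominus$.

These features depend on neither $\xi$ nor $v$. Their dimension is $O(n^{15})$, and we pad it to $d$. Each transition probability out of $(z,\sigma)$ is a fixed multiple of $Q_v(\sigma,a)$ plus a function of $(z,a(y_h))$. Hence $\mathsf M_{\xi,v}$ is a linear MDP.

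**Optimal values.** At the absorbing states, and at steps $h>L$, the optimal values do not depend on $\xi$. For $h\le L$ we claim that

$$Q_h^*((z,\sigma),a)=(H-L)\Big(\frac12+\frac\varepsilon NQ_v(\sigma,a)\Big).\tag{5}$$

For $N=1$ this holds because $V_v(\sigma')=0$. For $N\ge2$ it follows by backward induction from $\max_aQ_v=V_v$ and

$$\frac{N-1}N\Big(\frac12+\frac{\varepsilon V_v(\sigma')}{N-1}\Big)+\frac pN=\frac12+\frac\varepsilon NQ_v(\sigma,a).$$

Thus $Q^*$ does not depend on $\xi$ at any state, action or step. By (5), every first action other than $v$ has gap at least $(H-L)\varepsilon(1-\gamma)/L\ge n/256\ge4$.

**Indistinguishability.** Let $K_0=\min\{K,\lfloor B/2\rfloor+1,2^n\}$. Draw $v$ uniformly and draw independent seeds $\xi_1,\dots,\xi_{K_0}$. Use $\mathsf M_{\xi_k,v}$ in episode $k\le K_0$, and keep the last model afterwards. Every such sequence has $B_Q=B_r=0$ and $B_P\le2(K_0-1)\le B$.

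Define a *null* episode by replacing $p$ with $p_0=\frac12+\varepsilon(g(a)-\alpha)$, which does not involve $v$. Along a path, $p-p_0=\varepsilon\delta_h(v)$.

In both kinds of episode, the absorption step is uniform on $[L]$ and independent of the play of the program. The two kinds differ only in the choice between $\oplus$ and $\ominus$. For any player, the total variation distance between the observations in the two kinds of episode is therefore at most

$$\frac\varepsilon L\sum_{h=1}^L\mathbb E\big|\mathbb E[\delta_h(v)\mid\mathcal G_h]\big|.$$

Start with $K_0$ null episodes and replace them by real ones, from the last to the first. When episode $k$ is replaced, all earlier episodes are null. Conditionally on them, the learner in episode $k$ is a player that does not depend on $v$. By Lemma 3, the distance between the null and real histories, averaged over $v$, is at most $K_04^{-n}\le2^{-n}$.

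It follows that $\Pr(a_1^k=v)\le q^{-n}+2^{-n}\le1/2$ for each $k\le K_0$. By (1), the average regret is at least $2K_0\ge\min\{K,B,2^n\}$. Some fixed choice of $v$ and the seeds attains this bound. ∎

### A.2 Two Gadgets

The first gadget is a *recorder*. It receives signs $\beta_1,\dots,\beta_J$ one at a time. Its seeds are independent uniform variables $\epsilon_j\in\{\pm1\}$ and $p_j\in\{0,\dots,J-1\}$. It has one register $z$, initially $0$. On input $\beta_j$, it outputs $Y_j=\beta_j$ if $p_j=z$, and $Y_j=\epsilon_j$ otherwise. If $Y_j\ne\epsilon_j$, it then sets $z=j$.

**Lemma 4.** The seeds and the current register determine all outputs so far. Suppose each $\beta_j$ is a function of $Y_1,\dots,Y_{j-1}$ and of a random variable $U$ independent of the recorder's seeds. Then

$$\mathbb E[JY_j\mid U,Y_1,\dots,Y_{j-1}]=\beta_j,\qquad(J+1)\,\mathbb E[\epsilon_j\mid U,Y_1,\dots,Y_J]=JY_j-\beta_j.$$

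*Proof.* The indices with $Y_j\ne\epsilon_j$ are $z,p_z,p_{p_z},\dots$, listed until $0$ is reached. This proves the first claim.

Before input $j$ we have $z\le j-1$. Given $U$ and the earlier seeds, the event $p_j=z$ therefore has probability $1/J$ and is independent of $\epsilon_j$. This gives the first identity. It also shows that, given $U$ and the first $j$ pairs of seeds, the law of the later outputs depends only on $U,Y_1,\dots,Y_j$. So the later outputs can be dropped from the conditioning in the second identity.

If $Y_j=-\beta_j$, then $\epsilon_j=-\beta_j$. If $Y_j=\beta_j$, then $\epsilon_j=\beta_j$ and $\epsilon_j=-\beta_j$ have odds $J:1$, so the conditional mean is $\beta_j(J-1)/(J+1)$. The second identity holds in both cases. ∎

The second gadget is a *sketch* of pairs $(y_t,b_t)\in\mathbb F_q^2$, $t\in[n]$. Put $u_t=\chi_{y_t,b_t}$ and $\bar u=\frac1n\sum_{t=1}^nu_t$. The seeds are independent uniform variables $I,I'\in[n]$ and $c_1,\dots,c_n\in\mathbb F_q$. Define

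$$Z(v)=\frac{q\,\mathbb 1\{\sum_{t<I}c_t(v(y_t)-b_t)=0\}-1}{q-1},\qquad\Phi=\frac n{n+1}\big(u_I+(1-u_I)\,Z\,u_{I'}\big).$$

Given the seeds and the points $y_t$, the function $\Phi$ is determined by three field elements that can be computed online: $b_I$, $b_{I'}$ and $\sum_{t<I}c_tb_t$.

**Lemma 5.** We have $\|\Phi\|_\infty\le1$ and $\operatorname{osc}\Phi\le\frac n{n+1}\cdot\frac q{q-1}$. Averaging over the seeds gives

$$\mathbb E\Phi=\bar u-\frac1{n+1}\prod_{t=1}^nu_t.$$

*Proof.* The bracket defining $\Phi$ takes values in $\{-1/(q-1),0,1\}$, which gives the two bounds. Averaging over the $c_t$ turns $Z$ into $\prod_{t<I}u_t$. Moreover, $\sum_I(1-u_I)\prod_{t<I}u_t=1-\prod_tu_t$. Hence

$$\mathbb E\Phi=\frac n{n+1}\,\bar u\,\Big(1+\frac{1-\prod_tu_t}n\Big).$$

The claim follows from $\bar u\prod_tu_t=\prod_tu_t$. ∎

### A.3 Proof of Lemma 3

**Construction.** Put $\Gamma=1/(1-\gamma)$, $\eta=n^{-9}$, $\lambda=\sqrt{1-\eta}$, $J=nq$ and $R=8n^{10}$. The program has rounds $r=0,\dots,R-1$, each with steps $t=0,\dots,n$. Thus $L=R(n+1)\le16n^{11}$.

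Round $r$ starts with two functions $X_r\in\mathcal V$ and $F_r$, where $X_0=F_0=0$. It uses fresh independent seeds: uniform points $y_0,\dots,y_n\in\mathbb F_q$, a recorder and a sketch.

After action $a_t$, the program reads $b_t=a_t(y_t)$. Put $u_t=\chi_{y_t,b_t}$. For $t\ge1$, it feeds $(y_t,b_t)$ to the sketch. It also feeds the $q$ signs $\beta_{t,b}=2\cdot\mathbb 1\{b=b_t\}-1$, $b\in\mathbb F_q$, to the recorder. Indexing the recorder by the pairs $(t,b)$, define two functions in $\mathcal V$:

$$\hat u_t(v)=\tfrac12\big(1+JY_{t,v(y_t)}\big),\qquad\nu_t(v)=\tfrac{J+1}2\,\epsilon_{t,v(y_t)}.$$

The labels of round $r$ are

$$\begin{aligned}
t=0:&\quad\big(\lambda^2X_r,\ \ \eta X_r+F_r,\ \ \lambda^r\big),\\
t\ge1:&\quad\Big(\lambda^2X_r+\frac{\lambda^r}n\Big[(n-t)u_0+\Gamma\sum_{1\le s<t}\hat u_s\Big],\ \ \frac{\lambda^r}nu_0,\ \ \frac{\Gamma\lambda^r}n\Big).
\end{aligned}$$

At the end of the round, set

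$$X_{r+1}=\lambda^2X_r+\frac{\Gamma\lambda^r}n\sum_{t=1}^n\nu_t,\qquad F_{r+1}=\Gamma\lambda^r\Phi.$$

This recursion defines $X_0,\dots,X_R$ from the seeds alone. Call $r$ *bad* if $\|X_r\|_\infty>\lambda^rn^8/8$. From the start of the first bad round, the program shows only the label $(0,0,0)$. We call the earlier rounds *executed*.

**Width.** Given the seeds, each label is determined by $b_0$, the recorder's register and the three elements of the sketch. The sketch is kept through step $0$ of the next round and is then reset. Hence $w=(J+1)q^4=O(n^{11})$ suffices. Unreachable nodes get the zero label and arbitrary successors.

**The labels satisfy (4).** In an executed round, the size bound follows from $\|X_r\|_\infty\le n^8/8$ and $\|\hat u_s\|_\infty\le J$. The oscillation bound at $t\ge1$ holds because $u_0$ takes values in $\{0,1\}$. It is trivial at $t=r=0$. At $t=0$ and $r\ge1$, Lemma 5 and $q/(q-1)\le\Gamma$ give

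$$\operatorname{osc}(\eta X_r+F_r)\le\lambda^{r-1}\Big(\frac1{4n}+\frac{\Gamma^2n}{n+1}\Big)\le\lambda^{r-1}\Big(1-\frac1{8n}\Big)\le(1-\gamma)\lambda^r.$$

Here we used $\frac{\Gamma^2n}{n+1}\le\frac{1-1/(2n)}{1-1/(8n)}\le1-\frac3{8n}$ and $\gamma+\eta\le\frac1{8n}$.

**Bad rounds are rare.** Fix $v$ and condition on all the points. Then $X_r(v)$ is a weighted sum of independent signs. The squared weights sum to

$$\sum_{r'<r}\lambda^{4(r-1-r')+2r'}\,\frac{\Gamma^2(J+1)^2}{4n}\le\frac{\lambda^{2r}J^2}{n\eta}\le2^{10}\lambda^{2r}n^{14}.$$

By Hoeffding's inequality and a union bound, the probability that some $r\le R$ is bad is at most $2Rq^n\exp(-n^2/2^{17})\le e^{-4n}$.

**Residuals.** By Jensen's inequality, we may enlarge $\mathcal G_h$. At step $t$ of round $r$, we condition on the player's coins, all seeds of earlier rounds, the points $y_0,\dots,y_{t-1}$, and the recorder outputs of the earlier steps. These determine the labels seen so far, the action $a_t$, and whether the round is executed. If it is not executed, the residual is zero.

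In an executed round, the residual is

$$\lambda^r(\mathsf k_{a_0}-u_0)\quad\text{at }t=0,\qquad\frac{\Gamma\lambda^r}n(\mathsf k_{a_t}-\hat u_t)\quad\text{at }1\le t<n.$$

Both have conditional mean zero. To see this, apply Lemma 4 with $U$ consisting of the player's coins, the seeds of earlier rounds and $y_0,\dots,y_n$. Its first identity shows that $\hat u_t$ averages to $u_t$. Averaging over the fresh point $y_t$ then turns $u_t$ into $\mathsf k_{a_t}$.

At $t=n$, if the next round is executed, the residual equals

$$\frac{\Gamma\lambda^r}n(\mathsf k_{a_n}-\hat u_n)+\frac{\Gamma\lambda^r}n\sum_{t=1}^n(\hat u_t-u_t-\nu_t)+\Gamma\lambda^r(\bar u-\Phi).\tag{6}$$

Otherwise it equals (6) plus $X_{r+1}+F_{r+1}$. We bound these two parts separately.

The first term of (6) has conditional mean zero as before. The second has mean zero given $U$ and all recorder outputs, by the second identity of Lemma 4. The seeds of the sketch are independent of $U$ and the outputs. By Lemma 5, the mean of the third term over these seeds lies between $0$ and $\prod_{t=1}^nu_t$.

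The play does not depend on $v$, and a uniform $v$ takes independent uniform values at any $n$ distinct points. So the average of $\prod_tu_t(v)$ over $v$ is at most $q^{-D}$, where $D$ is the number of distinct points among $y_1,\dots,y_n$. Revealing the points one at a time gives

$$\mathbb E\,q^{-D}\le\prod_{t=1}^n\Big(\frac{t-1}q+\frac1q\Big)\le\gamma^n\le16^{-n}.$$

Finally, consider the extra term $X_{r+1}+F_{r+1}$. After an executed round, its sup norm is at most $n^8$. It appears only if $r+1$ is bad or $r+1=R$. The first case has probability at most $e^{-4n}$. If $r+1=R$ is not bad, the norm is at most $n^8\lambda^R\le n^8e^{-4n}$.

The quantity in Lemma 3 is therefore at most $16^{-n}+2n^8e^{-4n}\le4^{-n}$. ∎

## B Proofs in Section 4

Fix an epoch. Below we use at most $(2|\mathcal F|+3)|\mathcal T|$ martingales, each with at most $WH$ increments. By the maximal Azuma–Hoeffding inequality, such a martingale with increments bounded by $b$ stays within $b\sqrt{2WH\iota}=b\beta/4$ of zero, except with probability $2e^{-\iota}$. Let $E$ be the event that all of them do so. Then $\Pr(E)\ge1-1/W$.

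### B.1 Proof of Lemma 1

Fix $t$ and drop it from the subscripts of $c,M,N,p,\Psi,\Upsilon$. A run acts only at states with $\ell(s)\le c$, and each of its actions is greedy for a member of $\mathcal C_t$. By (2) and (3), every live pair satisfies

$$|f-g|(x_j)\le t\le\psi_j\le2Hc,\qquad|z_i|\le2\min\{c,1\},\qquad\sum_{\text{run }j}|z_i|\le2\psi_j.\tag{7}$$

We will also use $tN\le\Psi$, $cM\le2\Lambda\iota/\rho^2$ and $\Lambda\le\sqrt W$.

**Step 1: one run.** Consider run $j$, in episode $k$. Condition on the past and on $x_j$, but not on the pair drawn for the run. Define

$$D_i^k=(f-g)-\mathbb P^k[V_f-V_g]_c.$$

By linearity of the model, $D_i^k\in\mathcal L$. Also $\|D_i^k\|_\infty\le2$, and $D_i^k(x)$ is the conditional mean of $z_i$.

Let $\mathbb E_i$ denote expectation for a run that starts at $x_j$, follows $\pi_i$, and is never interrupted. Define the seminorm $\|u\|_i=\mathbb E_i\sum|u(x)|$ on $\mathcal L$, where the sum is over the steps of that run. For every $x$,

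$$|f-g|(x)\le|D_i^k(x)|+\mathbb E\big[\min\{c,|V_f-V_g|(s')\}\mid x\big].$$

The minimum is zero if $s'$ is terminal. It is at most $\ell(s')$ at an overflow, and at most $|f-g|(s',\pi_i(s'))$ otherwise, by (2). Iterating gives

$$|f-g|(x_j)\le\|D_i^k\|_i+\mathbb E_io_j.$$

Let $\bar p$ be $p$ conditioned on the live pairs, and put $\|u\|=\sum_i\bar p(i)\|u\|_i$. Lemma 7 gives numbers $\sigma_i\ge0$ with $\|u\|_i\le\sigma_i\|u\|$ and $\sum_i\bar p(i)\sigma_i\le\bar d$. Use the last display if $\sigma_i\le\kappa/3$, and use $|f-g|(x_j)\le t$ otherwise. In both cases,

$$|f-g|(x_j)\le\frac\kappa3\|D_i^k\|+\frac{3t\sigma_i}\kappa+\mathbb E_io_j.$$

The interruption coins can be drawn in advance. None of them fires with probability at least $(1-1/H)^{H-1}\ge1/3$. Hence the actual run has $\mathbb E\sum|u(x)|\ge\|u\|/3$ and $\mathbb Eo_j\ge\frac13\sum_i\bar p(i)\mathbb E_io_j$. Average the last display over $\bar p$, and multiply by the $p$-probability of the live pairs, which is at most $1$. This gives

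$$\sum_{i\text{ live}}p(i)\Big(|f-g|(x_j)-\kappa\,\mathbb E\sum_{\text{run }j}|D_i^k(x)|\Big)\le\frac{3\bar dt}\kappa+3\,\mathbb Eo_j.\tag{8}$$

**Step 2: drift within a block.** Suppose the block of run $j$ began in episode $k_0$. Choose $u_i\in\mathcal U$ within $1/W$ of $D_i^{k_0}$, and keep this choice for the whole block. Let $\Delta_j$ be the transition variation between episodes $k_0$ and $k$. Then $\|D_i^k-u_i\|_\infty\le1/W+c\Delta_j$, so

$$\operatorname{sgn}(u_i(x))\,D_i^k(x)\ge|D_i^k(x)|-2(1/W+c\Delta_j).$$

Different blocks use disjoint terms of the variation. Hence $\sum_j\Delta_j\le MB_{P,\mathcal E}$.

Let $\tilde G_j(i)$ be $G_j(i)$ with $b_i(x)$ replaced by $\operatorname{sgn}u_i(x)$. Let $p^j$ be the distribution $p$ in force during run $j$. By (8), the conditional mean of $\langle p^j,\tilde G_j\rangle-3o_j$ is at most $3\bar dt/\kappa+2\kappa H(1/W+c\Delta_j)$. This random variable is bounded by $3\kappa H$ in absolute value. Centering gives one martingale for each level. Under $E$, for every $J\le N$,

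$$\sum_{j\le J}\langle p^j,\tilde G_j\rangle\le\frac{3\bar d}\kappa\Psi+3\Upsilon+2\kappa H\big(H+cMB_{P,\mathcal E}+\beta\big).\tag{9}$$

The last term is at most $R$.

**Step 3: test weights.** Each pair is live on an initial segment of each block. Apply Lemma 6 on that segment, with experts $\mathcal U$ and gain bound $2c$. By (7), every prefix of the segment satisfies

$$\sum\big(\operatorname{sgn}u_i(x)-b_i(x)\big)z_i\le\frac{2c\iota}\rho+2\rho\sum_{j\in\text{block}}\psi_j.$$

The distribution $p$ is constant on a block, so we can average this inequality over $i$. There are at most $N/M+1$ blocks, and $(N/M)\cdot2c\iota/\rho\le2\rho tN$. Therefore

$$\sum_{j\le J}\langle p^j,G_j-\tilde G_j\rangle\le4\kappa\rho\Psi+R.\tag{10}$$

**Step 4: exploration distribution.** By (7), $|G_j(i)|\le3\kappa\psi_j$. The total score of a block is thus bounded by $6\kappa HcM$ in absolute value. Apply Lemma 6 with experts $\mathcal F^2$ and one round per block, treating an unfinished block as the last round. For every $i$ and $J$,

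$$\sum_{j\le J}G_j(i)\le\sum_{j\le J}\langle p^j,G_j\rangle+3\kappa\rho\Psi+R.\tag{11}$$

**Step 5: live pairs.** Let $i=(f,g)$ be live in some episode, and let runs $1,\dots,J$ be those of the earlier episodes. The pair was live throughout these runs, and both members passed its most recent test.

By (2) and (3), $z_i=e_f-e_g$ at every step except possibly one that ends in an overflow. At such a step they differ by at most $o_j$. Summing over all steps of these runs gives

$$\sum b_i(x)z_i\le2\beta+2\rho tN+\Upsilon.$$

By definition, $\sum_{j\le J}|f-g|(x_j)=\sum_{j\le J}G_j(i)+\kappa\sum b_i(x)z_i$. Combining this with (9)–(11) and $\kappa\rho=1/\kappa$ gives

$$\sum_{j\le J}|f-g|(x_j)\le\frac{3\bar d+9}\kappa\Psi+(\kappa+3)\Upsilon+R\le\Gamma_t.\qquad∎$$

### B.2 Proof of Lemma 2

**One level.** Embed the features of different steps in orthogonal blocks of $\mathbb R^{\bar d}$, and let $\phi_j$ be the feature of $x_j$. For run $j$, let $(f,g)$ be a live pair attaining the width at $x_j$. Let $w_j$ be a coefficient vector of $f-g$ with $\|w_j\|_2^2\le\bar d$. Then $|\langle\phi_j,w_j\rangle|>t/2$.

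The confidence sets only shrink, so (7) gives $|\langle\phi_l,w_j\rangle|\le t$ for all $l\le j$. At most $H$ of these runs lie in the current episode. Put $\Sigma_j=(t^2/\bar d)I+\sum_{l\le j}\phi_l\phi_l^\top$. Lemma 1 gives $\|w_j\|_{\Sigma_j}^2\le t(\Gamma_t+2H)$.

Since $\|\phi_j\|^2_{\Sigma_j^{-1}}=1-\det\Sigma_{j-1}/\det\Sigma_j$, we have

$$\sum_j\|\phi_j\|^2_{\Sigma_j^{-1}}\le\ln\frac{\det\Sigma_{N_t}}{\det\Sigma_0}\le\bar d\ln(1+N_t/t^2)\le\iota.$$

By Cauchy–Schwarz, $N_tt^2/4\le t(\Gamma_t+2H)\iota$. With our choice of $\kappa$, this gives

$$tN_t\le\frac{\Psi_t}{10H}+8\iota\kappa\Upsilon_t+R.\tag{12}$$

**All levels.** Let $A(\tau)=\sum_{t>\tau}tN_t$. An overflow of a level-$t$ run at $s$ opens a run of level $\ell(s)>c_t$. Hence

$$\sum_{t>\tau}\Upsilon_t\le A(\sqrt{\Lambda\tau}).$$

Every visited state with $\ell(s)>\tau$ opens a run with conditional probability at least $1/H$. Centering the variables $\ell(s)\mathbb 1\{\ell(s)>\tau,\ s\text{ opens a run}\}$ gives one martingale for each of the at most $|\mathcal T|+1$ distinct thresholds. Under $E$,

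$$\sum_{s\text{ visited}}\ell(s)\mathbb 1\{\ell(s)>\tau\}\le HA(\tau)+H\beta.$$

For $t>\tau$, each summand in the mass of a run is at most $t+\ell(s)\mathbb 1\{\ell(s)>\tau\}$. A run has at most $2H$ summands, and each visit to a state is counted by at most two runs. Thus

$$\sum_{t>\tau}\Psi_t\le4HA(\tau)+2H\beta.\tag{13}$$

Summing (12) over $t>\tau$ and rearranging gives

$$A(\tau)\le14\iota\kappa\,A(\sqrt{\Lambda\tau})+R.$$

Put $\tau_0=W^{-1/2}$ and $\tau_{l+1}=\sqrt{\Lambda\tau_l}$. Then $\Lambda/\tau_m=(\Lambda\sqrt W)^{2^{-m}}\le W^{2^{-m}}=\Lambda$. Hence $\tau_m\ge1$ and $A(\tau_m)=0$. Iterating $m$ times gives $A(\tau_0)\le(14\iota\kappa)^mR$, and (13) completes the proof. ∎

### B.3 Proof of Theorem 2

Choose $f^*\in\mathcal F$ within $1/W$ of the rescaled $Q^*$ of the first episode of the epoch. Put $\zeta=1/W+B_{Q,\mathcal E}$. Then $f^*$ is within $\zeta$ of $Q^*$ in every episode of the epoch, so the conditional mean of $e_{f^*}$ is at most $2\zeta$ in absolute value.

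Centering the test statistics of $f^*$ gives at most $2|\mathcal F||\mathcal T|$ martingales with increments bounded by $4$. Under $E$, after $N$ runs of its level, each statistic is at most $\beta+2\zeta HN$ in absolute value. Let $t^*$ be the smallest power of two exceeding $\max\{W^{-1/2},2H\zeta/\rho\}$. No level $t\ge t^*$ rejects $f^*$.

Suppose $t^*\le1$, so that $f^*\in\mathcal C_t$ for all levels $t\ge t^*$. There are two kinds of step.

- In a level-$t$ run, the action at $s$ is greedy for some $f\in\mathcal C_t$. Both $f$ and $f^*$ lie in $\mathcal C_{t'}$, where $t'=\max\{t,t^*\}$. By (3), the gap is at most
$$2\zeta+2\omega_{t'}(s)\le4t^*+2\max\{t,\ell(s)\}.$$
Here $\max\{t,\ell(s)\}\le c_t$ is the contribution of $s$ to the mass of the run.
- Outside the runs, $\ell(s)=0$ and the action is greedy for a member of $\mathcal C_{t^*}$. The gap is at most $4t^*$.

Under $E$, the gaps of the epoch therefore sum to at most $2\sum_t\Psi_t+4WHt^*$. This also holds if $t^*>1$, since every rescaled gap is at most $1/2$. By Lemma 2, the sum is at most

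$$\kappa^{O(m)}\big(\sqrt W+WB_{Q,\mathcal E}+\Lambda B_{P,\mathcal E}\big).$$

The complement of $E$ contributes at most $H$ to the expected sum. Multiply by $2H$ to undo the rescaling, sum over the at most $2K/W$ epochs, and apply (1). ∎
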